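# Trading Randomness for Precision in Online Learning: An Exact Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Systems that learn online usually store their weights with more bits than inference needs. Stochastic rounding can remove the extra bits, but it consumes random numbers. We determine the exchange rate between these two resources for linear classification with margin $\gamma$. Let $L=\log_2(1/\gamma)$. Inference needs $L$ bits per weight, and the usual fixed-point design rule gives $2L$ bits for training. Suppose that each update may draw one sample from a fixed finite random source, and that the data may depend on the learner's past. For every source, we give a formula for the least number of bits per weight with which any algorithm attains the perceptron's mistake bound in high dimension. The formula is exact up to an additive term independent of $\gamma$ and of the dimension. With $R$ fair bits per update, shared by all weights, it equals $(1+2^{-R})L$. With the best $K$-valued source it equals $(1+1/(2^K-1))L$. Thus one fair coin gives $\frac32L$, and one suitably biased coin gives $\frac43L$. An explicit rounding rule attains these values. We also show that, in every dimension, the optimal hinge-loss floor with $B$ bits per weight and $K$ equally likely outcomes is $\Theta(2^{-BK/(K+1)})$.

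## 1 Introduction

A device that learns from a data stream rewrites its weights at every update, so their word length governs its storage and memory traffic. Training generally needs longer words than inference, because small updates are lost on a coarse grid. Mixed-precision training keeps a high-precision copy of the weights for this reason [2].

Sakr, Patil, Zhang, Kim and Shanbhag [1] analyzed this requirement for a support vector machine trained by stochastic gradient descent (SGD). With $B_X$-bit inputs and step size $\gamma$, their rule $B_W\ge B_X-\log_2\gamma$ ensures that every update is representable. For data with margin $\gamma$, the natural choices are step size $\gamma$ and $B_X\approx\log_2(1/\gamma)$. The rule then asks for twice the inference precision.

Stochastic rounding [3] avoids this cost by making updates correct on average. In hardware it may use up to about twenty random bits per conversion, and with $R$ bits it has a bias of order $2^{-R}$ grid steps [4]. Recent work lowers its cost by sharing random values among many weights [5]. These works, like the analyses of the quantized perceptron [6] and of stochastically rounded SGD [7], concern particular rounding rules. Lower bounds for arbitrary memory-limited algorithms are known in convex optimization [8, 9] and for prediction with experts [10]. They concern polynomial factors in the problem size, and are too coarse to determine a word length.

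This leaves several questions. How much precision can one random bit save? Is stochastic rounding the best way to spend it? Is the value of a random source measured by its entropy?

### 1.1 Contributions

We determine the minimum training precision as a function of the random source. The first fair bit removes half of the gap between training and inference precision, and each further bit halves what remains. By comparison, each random bit in conventional stochastic rounding saves one bit of precision. Entropy is not the right measure: a coin whose entropy tends to zero can outperform a fair coin.

The upper bound comes from a rule that we call *vernier rounding*. The random sample selects one of several grids with different spacings, and a weight may be rounded to a point many steps away. That several coarse descriptions can jointly determine a fine one is the principle of the vernier scale and of multiple description quantization [11]. Here only one description is stored, and the others act through the expectation.

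The matching lower bound holds for every learner, whatever its number format or update rule. To our knowledge, no algorithm-independent trade-off between randomness and training precision was previously known.

Section 2 defines the model and Section 3 states the results. Section 4 illustrates them and Section 5 concludes. All proofs are in Section 6.

## 2 Background

Logarithms are base 2, norms are Euclidean, and $C$ denotes a sufficiently large absolute constant. Throughout, $0<\gamma\le1/2$ and $L=\log(1/\gamma)$.

### 2.1 Online Classification with a Margin

A target $w^*\in\mathbb R^N$ with $\|w^*\|\le1$ is fixed in advance. An example $(x,y)$ with $y\in\{\pm1\}$ is *legal* if $\|x\|\le1$ and $y\langle w^*,x\rangle\ge\gamma$. In each round an adversary selects a legal example or ends the game. The learner sees $x$, predicts a label, and then sees $y$. With exact arithmetic, the perceptron makes at most $\gamma^{-2}$ mistakes [12].

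### 2.2 Precision and Randomness Model

A *source* is a probability vector $p_1\ge\dots\ge p_K>0$. A learner with *precision* $B_W$ has at most $2^{B_WN}$ states. In round $t$ its prediction is a function of $(t,S_t,x_t)$, where $S_t$ is its state. It then draws a fresh $\omega_t\in\{1,\dots,K\}$ from the source, and $S_{t+1}$ is a function of $(t,S_t,x_t,y_t,\omega_t)$. Both functions are arbitrary Borel maps. Only storage between rounds is counted, and there is one draw per round for the whole learner.

The adversary sees all past draws and the current state, but not $\omega_t$. This is the white-box model of [13]. It describes a learner that keeps no secrets and whose data may react to it.

### 2.3 Geometric Tools

Let $V_n$ be the volume of the unit ball in $\mathbb R^n$. We use two classical inequalities [14].

* **Blaschke–Santaló.** Every convex body $D\subset\mathbb R^n$ contains a point $z$ such that the set $(D-z)^\circ=\{u:\langle u,\xi-z\rangle\le1\text{ for all }\xi\in D\}$ has volume at most $V_n^2/\mathrm{vol}(D)$.
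* **Urysohn.** If $D\subset\mathbb R^n$ is a bounded Borel set and $u$ is uniform on the unit sphere, then $\mathbb E\sup_{\xi\in D}\langle u,\xi\rangle\ge(\mathrm{vol}(D)/V_n)^{1/n}$.

We also use two elementary facts. For $\rho\ge1$, a volume comparison shows that at most $(7\rho)^N$ integer vectors have norm at most $\rho\sqrt N$. If $U$ is a sum of independent vectors, uniform on centered balls whose squared radii sum to at most 1, then the standard sub-Gaussian bound gives

$$\Pr\{\langle U,x\rangle<-\gamma\}\le e^{-N\gamma^2/2}\quad\text{for }\|x\|\le1. \tag{1}$$

## 3 Precision Analysis

### 3.1 Classification block analysis

We first record the baseline, which is a standard volume estimate.

**Theorem 3.1** (Inference Precision). *Let $N\ge C\gamma^{-2}L$. There is a family of at most $2^{(L+C)N}$ classifiers such that, for every target, one of them is correct on all legal examples. No family of at most $2^{(L-C)N}$ classifiers has this property.* ■

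### 3.2 Weight update block analysis

For a source $p$, put $\ell_i=\frac12\log(p_1/p_i)$ and $\ell_{K+1}=\infty$. Put $\kappa=Kp_1$, so that $1\le\kappa\le K$ and $\kappa=1$ for a uniform source. Define the number of *guard bits* by

$$G=\max_{1\le j\le K}\ \frac1j\Big(\min\{L,\ell_{j+1}\}-\sum_{i=1}^{j}\ell_i\Big). \tag{2}$$

Then $0\le G\le L$. We show that the minimum training precision is $L+G$, up to an additive $O(1+\log\kappa)$.

**Theorem 3.2** (Vernier Rounding). *Let $q=2^G$. There are spacings $\sigma_1,\dots,\sigma_K\in[1,3]$ such that, for every real $v$, one can compute points $v_i\in\sigma_i\mathbb Z$ with*

$$\Big|\sum_i p_i(v_i-v)\Big|\le\kappa q\gamma,\qquad \sum_ip_i(v_i-v)^2\le36\kappa q^2,\qquad |v_i-v|\le 6q/\gamma. \tag{3}$$

■

The proof solves a chain of congruences modulo powers of two. Applying the rule to every weight, with the same draw, gives a learner.

**Theorem 3.3** (Upper Bound). *For every source there is a learner that makes at most $3\gamma^{-2}$ mistakes in expectation and has*

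$$B_W\le L+G+\log\kappa+\tfrac1N\log K+7.$$

■

Our main result is that no algorithm does better.

**Theorem 3.4** (Lower Bound). *Let $T\ge\gamma^{-2}$ be an integer and let $N\ge CT\log T$. Suppose that either*

*(a) $B_W\le L+G-\log(\gamma^2T)-\log\kappa-C$, or*

*(b) the source is uniform and $B_W\le L+G-\frac12\log(K\log T)-C$.*

*Then for every learner with precision $B_W$, some target and adversary force $T$ mistakes with probability at least $1/2$.* ■

The proof presents the learner with a dilemma. If its likely next states jointly record the example only coarsely, the adversary hides the whole margin in the part that is discarded. If they record it finely, some of them have too little room left for what was learned earlier. The adversary then forces further mistakes while the learner recovers that information.

Let $B_W^*$ be the least precision that allows $3\gamma^{-2}$ expected mistakes. Assume $N\ge C\gamma^{-2}L$ and $K\le2^N$. Taking $T=\lceil7\gamma^{-2}\rceil$ gives

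$$|B_W^*-(L+G)|\le\log\kappa+O(1).$$

**Corollary 3.4.1** (Fair Bits). *With $R$ fair bits per update,*

$$B_W^*=(1+2^{-R})L\pm O(1).$$

■

Indeed, $\ell_1=\dots=\ell_K=0$, so $G=L/K$. At $R=0$ the formula agrees with the rule of [1]. Training within a constant number of bits of the inference precision is possible exactly when $R\ge\log L-O(1)$. For fixed $R$ and large enough $N$, part (b) shows that the leading term is unchanged even if any polynomial number of mistakes in $1/\gamma$ is allowed.

**Corollary 3.4.2** (Best Source). *The minimum of $B_W^*$ over all $K$-valued sources is*

$$\Big(1+\frac1{2^K-1}\Big)L\pm O(1+\log K).$$

*It is attained, to this accuracy, by $p_i\propto\gamma^{(2^i-2)/(2^K-1)}$.* ■

In particular, a coin that shows heads with probability about $\gamma^{2/3}$ is optimal among coins.

### 3.3 Loss floor analysis

For the hinge loss $f_t(w)=\max\{0,1-y_t\langle w,x_t\rangle\}$, the law for uniform sources holds in every dimension. Here the learner outputs a vector $w_t$ determined by $(t,S_t)$, and any example with $\|x_t\|\le1$ is allowed. The *average regret* is $\max_{\|u\|\le1}\frac1T\sum_{t\le T}(f_t(w_t)-f_t(u))$.

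**Theorem 3.5** (Loss Floor). *Let the source be uniform on $K\le2^N$ values, and let $T\ge\max\{2,4^{B_W}\}$. The minimax expected average regret at precision $B_W$ is*

$$\Theta\big(2^{-B_WK/(K+1)}\big),$$

*with absolute constants. The upper bound holds for all convex 1-Lipschitz losses.* ■

## 4 Numerical Illustration

Consider a fair coin and the grids $\mathbb Z$ and $\frac98\mathbb Z$. Vernier rounding sends $v=5/16$ to $4$ on heads and to $-27/8$ on tails. The mean is exactly $5/16$, and every multiple of $1/16$ is represented in this way. Conventional stochastic rounding with one bit represents only multiples of $1/2$. The larger variance is affordable, because learning tolerates rounding noise of size $\gamma$ but bias only of size $\gamma^2$.

Table 1 evaluates the leading terms. It omits additive constants and is not a simulation.

| Randomness per update | Precision | At $L=12$ |
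|---|---|---|
| None | $2L$ | 24 |
| One fair bit | $3L/2$ | 18 |
| Best biased coin | $4L/3$ | 16 |
| Two fair bits | $5L/4$ | 15 |
| Best three-valued source | $8L/7$ | 13.7 |
| Inference alone | $L$ | 12 |

Table 1: Minimum bits per weight.

These figures are average stored bits per weight. Vernier rounding uses wider temporary values during an update, so the saving is in storage and memory traffic, and not necessarily in adders.

## 5 Conclusion

We determined how much precision any finite random source can save in online margin classification. The optimum is attained by an explicit rounding rule. It reaches inference precision with about $\log\log(1/\gamma)$ fair bits per update, and no learner can use fewer.

The lower bounds concern adaptive data and learners without secret memory, and the mistake lower bound assumes high dimension. They do not apply to independent samples. The mistake threshold for $N\ll\gamma^{-2}$, and the energy cost of vernier rounding in a circuit, are not settled here.

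## 6 Supplementary Section

### 6.1 Proof of Theorem 3.1

Let $H\subset\mathbb R^N$ be a hyperplane through the origin, and let $\mu_H$ be the uniform distribution on its unit ball. Given a classifier, let $y(x)$ be the opposite of its prediction. For $c\ge1$ define

$$\pi(v)=\mu_H\{x:y(x)\langle v,x\rangle\ge2\gamma\},\qquad Z_c=\{v:\|v\|\le1,\ \pi(v)<e^{-N/c}\}.$$

Thus $Z_c$ consists of the targets for which mistakes are hard to find. Note that $Z_1\subseteq Z_c$.

**Lemma 6.1.** *Let $N\ge C\gamma^{-2}L$. A uniform point of any ball of radius $r$ lies in $Z_c$ with probability at most $\frac N2(100\gamma\sqrt c/r)^{N-2}$.*

*Proof.* We show that $Z_c$ lies within distance $100\gamma\sqrt c$ of a two-dimensional subspace. The bound then follows from $V_2V_{N-2}/V_N=N/2$. We may assume $c\le\gamma^{-2}$, since otherwise the claim is trivial.

Put $\tau=1/(4\sqrt c)$ and $\rho=3\gamma/\tau$. Let $v,v'$ be projections onto $H$ of points of $Z_c$, and note that projection does not change $\pi$. Suppose that the segment $[v,-v']$ is at distance at least $\rho$ from the origin. Then some unit vector $u\in H$ has $\langle v,u\rangle\ge\rho$ and $\langle v',u\rangle\le-\rho$.

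Write $x\sim\mu_H$ as $su+x^\perp$. The density of $s$ is at least $\frac12(1-s^2)^{(N-2)/2}$, so $\Pr\{\tau\le s\le2\tau\}\ge\frac\tau2e^{-4N\tau^2}$. Given $s$, both $\langle v,x^\perp\rangle$ and $\langle v',x^\perp\rangle$ have mean zero and variance at most $1/N$. By Chebyshev's inequality, both lie in $[-\gamma,\gamma]$ with probability at least $1/2$.

On these events $\langle v,x\rangle\ge2\gamma$ and $\langle v',x\rangle\le-2\gamma$, so $x$ counts toward $\pi(v)$ or $\pi(v')$. One of these is therefore at least $\frac\tau8e^{-N/(4c)}\ge e^{-N/c}$, a contradiction.

Hence $\|\lambda v-(1-\lambda)v'\|<\rho$ for some $\lambda\in[0,1]$. Fix $v$ with at least half the supremum of the norms of all such projections. If $\lambda\le3/4$, then $v'$ is within $4\rho$ of the line $\mathbb Rv$. Otherwise $\|v\|/4<\rho$, and so $\|v'\|<8\rho$. Since $8\rho=96\gamma\sqrt c$, any plane containing $v$ and the normal of $H$ proves the claim. ∎

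Now take a family of at most $2^{(L-C)N}$ classifiers. By Lemma 6.1 with $r=c=1$, their sets $Z_1$ do not cover the unit ball. For an uncovered target, each classifier errs on some legal example.

For the first statement, round $w^*$ to the grid $(\gamma/\sqrt N)\mathbb Z^N$. This moves it by at most $\gamma/2$, and there are at most $(14/\gamma)^N$ possible results. ∎

### 6.2 Proof of Theorem 3.2

Let $r_i=p_i/p_1=4^{-\ell_i}$, and let $m\ge1$ be the number of indices with $\ell_i<L$. Put $\Delta_1=1$. For $2\le i\le m$ put

$$Q_i=2^{\lceil G+\ell_i\rceil},\qquad\Delta_i=\Delta_{i-1}/Q_i.$$

By (2),

$$\Delta_i\le q\,2^{-iG-\ell_1-\dots-\ell_i}\le q\,2^{-\min\{L,\ell_{i+1}\}}.$$

Hence $\Delta_m\le q\gamma$, and $\Delta_i\le q2^{-\ell_i}/Q_i\le r_i$ for $2\le i\le m$. We can therefore choose an odd multiple $\alpha_i$ of $\Delta_i$ in $[r_i,3r_i]$, with $\alpha_1=1$. Set $\sigma_i=\alpha_i/r_i$ for $i\le m$. For $i>m$, set $\sigma_i=1$ and let $v_i$ be an integer nearest to $v$.

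We construct numbers $A_i\in\Delta_i\mathbb Z$ with small errors $e_i=A_i-v(r_1+\dots+r_i)$. Choose $A_m$ with $|e_m|\le\Delta_m/2\le q\gamma/2$. For $i=m,\dots,2$, choose an integer $n_i$ such that

$$A_{i-1}:=A_i-\alpha_in_i\in\Delta_{i-1}\mathbb Z.$$

Since $\alpha_i/\Delta_i$ is odd and $Q_i$ is a power of two, the solutions form one residue class modulo $Q_i$. One of them gives

$$|e_{i-1}|\le Q_i\alpha_i/2\le3q2^{-\ell_i}.$$

Finally put $n_1=A_1$ and $e_0=0$, and set $v_i=\sigma_in_i$ for $i\le m$.

For $i\le m$ we have $r_i(v_i-v)=e_i-e_{i-1}$. The $\ell_i$ are nondecreasing, so $|v_i-v|\le6q2^{\ell_i}\le6q/\gamma$. It follows that $p_i(v_i-v)^2\le36q^2p_1$. Both conclusions also hold for $i>m$. This proves the last two bounds in (3).

The contributions of $i\le m$ to the bias telescope to $p_1e_m$. The other indices contribute at most $\frac12Kp_1\gamma^2$. This proves the first bound. ∎

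### 6.3 Proof of Theorem 3.3

The learner starts at $w=0$ and predicts the sign of $\langle w,x\rangle$. After a mistake it computes the projection $v$ of $w+\gamma yx$ onto the unit ball. It rounds each coordinate of $v$ by Theorem 3.2, in units of $\delta=\gamma/(12\kappa q\sqrt N)$, using outcome $\omega_t$ for all coordinates. By (3), the result $w'$ satisfies

$$\|\mathbb Ew'-v\|\le\gamma^2/12,\qquad\mathbb E\|w'-v\|^2\le\gamma^2/4,\qquad\|w'\|\le3/2.$$

The state is a grid index together with an integer vector of norm at most $18\kappa q\sqrt N/\gamma$. There are at most $K(126\kappa q/\gamma)^N$ states, which gives the stated precision.

For every $u$ in the unit ball,

$$\mathbb E\|w'-u\|^2\le\|v-u\|^2+\tfrac7{12}\gamma^2. \tag{4}$$

After a mistake, $\|v-w^*\|^2\le\|w-w^*\|^2-2\gamma^2+\gamma^2$. Each mistake therefore lowers the expected squared distance to $w^*$ by at least $\frac5{12}\gamma^2$. This distance starts at no more than 1, so the expected number of mistakes is at most $\frac{12}5\gamma^{-2}$. ∎

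### 6.4 Proof of Theorem 3.4

The constants $C_1,C_2,C_3$ and $\eta$ below are absolute and are fixed before $C$. Put $b=B_W-L$ and $A=\gamma^2T$, so that $b\le G\le L$.

In $T$ rounds the learner uses at most $T2^{B_WN}$ classifiers. If $b\le-C_1$, Theorem 3.1 gives a target on which all of them err, and we are done. So assume $b>-C_1$. The hypotheses then give

$$4^G\ge4^{C-C_1}A^2\kappa^2\ \text{ in case (a)},\qquad\gamma^{-2}\ge4^{C-C_1}K\log T\ \text{ in case (b)}. \tag{5}$$

In both cases $\gamma$ is small when $C$ is large.

Let $j$ attain the maximum in (2). Call a draw *rare* if it exceeds $j$, and let $\varepsilon=\sum_{i>j}p_i$. In case (b), $j=K$ and $\varepsilon=0$. Put

$$n_1=\lfloor10T\varepsilon\rfloor+1,\qquad n_2=\lfloor(4000\gamma)^{-2}\rfloor,\qquad r=\frac1{20\sqrt{n_1}},\qquad\theta=\frac{8\gamma}r,\qquad k=\lceil\gamma^{-2}\rceil.$$

**Step 1: two kinds of state.** Fix a round and a state. Let $y(x)$ be the opposite of the prediction. Let $F_i(x)$ be the next state after the example $(x,y(x))$ and the draw $i$.

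For a hyperplane $H$, the level sets of $(y,F_1,\dots,F_j)$ partition its unit ball into *cells*. A cell is *wide* if its $\mu_H$-measure is at least $\theta^{N-1}$.

If some $H$ has no wide cell, call the round a *steering round*. Fix such an $H$, and define $\pi$ and $Z_c$ as in Section 6.1.

Otherwise call it a *hiding round*. For a wide cell in $H$ with label $y$, let $D$ be the closed convex hull of the vectors $yx$ with $x$ in the cell. Call the point $z\in D$ given by the Blaschke–Santaló inequality in $H$ its *center*. Choose $k$ wide cells in succession, each in a hyperplane orthogonal to the sum of the previous centers. Then $\|z_1+\dots+z_k\|\le\sqrt k$, so

$$\max_{l\le k}\langle v,z_l\rangle\ge-\gamma\quad\text{whenever }\|v\|\le1. \tag{6}$$

All these choices depend only on the round and the state.

**Step 2: the adversary.** Draw independent vectors $a$, $h_1,h_2,\dots$ and $d_1,d_2,\dots$, uniformly from centered balls of radii $1/2$, $r$ and $200\gamma$, respectively. The target is

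$$w^*=a+\sum_{l\le n_1}h_l+\sum_{l\le n_2}d_l.$$

The adversary keeps a working target $v$, initially $a$. A vector is *used* once it has been added to $v$. In each round the adversary presents $(x,y(x))$, which is a mistake, choosing $x$ as follows.

* *Steering round.* If $v\in Z_1$, first add the next unused $d_l$ to $v$. We call this a *jump*. Then draw $x$ from $\mu_H$ conditioned on $y(x)\langle v,x\rangle\ge2\gamma$. If $\pi(v)<e^{-N}$, omit the conditioning. In either case $x$ has density at most $e^N$ with respect to $\mu_H$.
* *Hiding round.* Take the listed cell that maximizes $\langle v,z_l\rangle$, and let $h$ be the first unused $h_l$. From a fixed countable dense subset of the cell, choose the first $x$ with $y(x)\langle v+h,x\rangle>2\gamma$. If there is none, choose the first point.

After every rare draw, add the first unused $h_l$ to $v$.

In a hiding round the example depends on $h$, but the next state does not unless the draw is rare. In that case $h$ is used at once. Consequently, given $a$, the used vectors, and the states, draws and steering examples so far, *the unused vectors are independent and have their original distributions*.

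We run this process for $T$ rounds and show that its examples are likely to be legal. The main task is to bound the number of jumps.

**Step 3: recording an example delays the next jump.** In a steering round, define

$$\lambda_i(x)=\mu_H\{x':F_i(x')=F_i(x)\}^{1/(N-1)},\qquad c_i(x)=\big(\eta2^{-b}/\lambda_i(x)\big)^2.$$

For an integer $c\ge1$, say that the round *earns credit $c$* if its draw $i$ is not rare and $c_i(x)\ge c$.

**Lemma 6.2.** *For a small enough absolute $\eta>0$, the following holds with probability at least $1-2^{-N}$. Whenever a round earns credit $c$, none of the next $c$ steering rounds has a jump, unless a rare draw occurs before that jump.*

*Proof.* It suffices to consider $c\le T$. Condition on all the draws $\omega_t$ and on all $h_l$ and $d_l$. Fix a round $t$, a credit $c$, and the number of jumps made by the end of round $t$. Then $v=a+u$ after round $t$, where $u$ is fixed.

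Fix a state $s$. Given $a$, the probability of earning credit $c$ in round $t$ and moving to $s$ is at most

$$e^N\big(\eta2^{-b}/\sqrt c\big)^{N-1}. \tag{7}$$

This follows from the density bound on $x$ and the definition of credit.

Let $\varphi(s,a)$ be the probability that the process, continued from $s$ with $v=a+u$, makes a jump that the lemma forbids. On this event $\|v\|\le1$, and $v$ is constant until the first jump. Consider the first later steering round with $v\in Z_c$. It occurs no later than that jump.

Compare the state path up to this round with a reference chain started at $s$. The reference chain draws $x\sim\mu_H$ in steering rounds and picks a uniformly random listed cell in hiding rounds. It does not depend on $a$.

Each hiding round contributes a likelihood ratio of at most $k$, because the cell determines the next state. Fewer than $c$ steering rounds have occurred, and each contributes at most $1/\pi(v)\le e^{N/c}$. The total ratio is at most $e^Nk^T$. Averaging over $a$ with Lemma 6.1, and summing over the at most $T$ possible rounds, gives

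$$\mathbb E_a\varphi(s,a)\le e^Nk^T\,T\,\tfrac N2(200\gamma\sqrt c)^{N-2}. \tag{8}$$

Multiply (7) by (8), and sum over the at most $2^{bN}\gamma^{-N}$ states. The result is at most

$$\eta^{N-1}(200e^2)^N\,2^b\gamma^{-2}k^T\,TN.$$

There are at most $2T^3$ choices of the fixed quantities. Since $k\le T$, $2^b\le1/\gamma$ and $N\ge CT\log T$, the total is at most $\eta^{N-1}2^{O(N)}$. A small $\eta$ makes this at most $2^{-N}$. ∎

**Step 4: steering rounds earn credit.** Call $x$ *good* if $\prod_{i\le j}\lambda_i(x)\le16\theta$. Consider a cell of points that are not good, with next states $s_1,\dots,s_j$. It is not wide, so its measure is at most

$$\theta^{N-1}\le16^{-(N-1)}\prod_{i\le j}\mu_H\{F_i=s_i\}.$$

Summing over labels and tuples of states gives total measure at most $2\cdot16^{-(N-1)}$. By the density bound, the example in each steering round is good with conditional probability at least $1/2$.

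Let $J$ be the number of jumps. We claim that

$$\Pr\{J>n_2\}\le0.15. \tag{9}$$

*Case (b).* Here $\theta=160\gamma$ and $G=L/K$. A good $x$ has $\lambda_i(x)\le2560\cdot2^{-G}$ for some $i$. By hypothesis (b), this $i$ satisfies $c_i(x)\ge c$, where $c=\lceil2K\ln(10T)\rceil$.

Each steering round therefore earns credit $c$ with conditional probability at least $1/(2K)$. Except with probability $Te^{-c/(2K)}\le0.1$, every $c$ consecutive steering rounds include one that does. Lemma 6.2 then confines all jumps to the first $c$ steering rounds. Since $c\le n_2$ by (5), this proves (9).

*Case (a).* Put $\Lambda=\min\{L,\ell_{j+1}\}$, so that $\sum_{i\le j}\ell_i=\Lambda-jG$. By (5),

$$\varepsilon\le\kappa4^{-\ell_{j+1}}\le\kappa4^{-G}\le\tfrac12.$$

Hence $jp_1\ge1/2$. It follows that

$$\frac1{p_j}\le2j\,4^{\Lambda-jG}\le2\cdot4^{\Lambda-G},\qquad(16\theta)^2\le C_2A\kappa4^{-\Lambda}, \tag{10}$$

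where $C_2\ge1$. For a good $x$, the inequality of arithmetic and geometric means gives

$$\sum_{i\le j}p_ic_i(x)\ \ge\ jp_1\eta^24^{G-b}\big(4^\Lambda(16\theta)^2\big)^{-1/j}\ \ge\ \frac{\eta^24^{G-b}}{2C_2A\kappa}\ \ge\ M+1.$$

Here $M=C_3A$, and the last step uses hypothesis (a).

Let the *income* of a steering round with draw $i\le j$ be $\min\{\lfloor c_i(x)\rfloor,\lceil M/p_j\rceil\}$. Let it be zero for a rare draw. Given a good $x$, the expected income is at least $M$. Indeed, either one outcome reaches the cap and alone contributes $M$, or the floors lose at most 1 in total. So the expected total income of the jump rounds is at least $\frac M2\mathbb EJ$.

Cut the game into phases after each rare draw. On the event of Lemma 6.2, the income of a jump round is less than the time to the next jump in the same phase. These times sum to at most $T$. The last jump of each phase has income at most $2M/p_j$, and the expected number of phases is at most $T\varepsilon+1$. The exceptional event adds at most $2^{-N}T\cdot2M/p_j\le2M/p_j$ to the expectation. Therefore, by (10),

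$$\mathbb EJ\le\frac{2T}M+\frac{4(T\varepsilon+2)}{p_j}\le\Big(\frac2{C_3}+24A\kappa4^{-G}\Big)\gamma^{-2}.$$

By (5), this is at most $n_2/10$ once $C_3$ and then $C$ are large enough. Markov's inequality proves (9).

**Step 5: the examples are legal.** Consider the following three conditions.

* There are at most $n_2$ jumps. This fails with probability at most $0.15$, by (9).
* There are fewer than $n_1$ rare draws. This fails with probability at most $0.1$, by Markov's inequality.
* All partial sums of $h_1,\dots,h_{n_1}$ and of $d_1,\dots,d_{n_2}$ have norm at most $1/4$. This fails with probability at most $0.08$, by Doob's inequality.

Under these conditions $\|w^*\|\le1$ and $\|v\|\le1$ throughout, and $w^*-v$ is a sum of unused vectors. It remains to bound the probability of an illegal example in a round where these bounds on $v$ and on the used vectors hold.

In a steering round, a jump lands in $Z_1$ with probability at most $\frac N22^{-(N-2)}$, by Lemma 6.1. Apart from this event, $y\langle v,x\rangle\ge2\gamma$. By (1), $y\langle w^*-v,x\rangle\ge-\gamma$ except with probability $e^{-N\gamma^2/2}$. The example is then legal.

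In a hiding round, the chosen body $D$ and its center $z$ are independent of $h$. By (6) and (1), $\langle v+h,z\rangle\ge-2\gamma$ except with probability $e^{-N\gamma^2/2}$. Suppose this holds but the cell contains no suitable $x$. Then

$$\langle v+h,\xi-z\rangle\le4\gamma\quad\text{for all }\xi\in D.$$

So the projection of $v+h$ onto $H$ lies in $4\gamma(D-z)^\circ$. This set has volume at most $(4\gamma/\theta)^{N-1}V_{N-1}$, by the Blaschke–Santaló inequality. The probability of this event is at most

$$\frac{2V_{N-1}}{V_N}\Big(\frac{4\gamma}{\theta r}\Big)^{N-1}\le N2^{-(N-1)}.$$

Otherwise $y\langle v+h,x\rangle>2\gamma$. Applying (1) to $w^*-v-h$ shows that the example is legal, except with probability $e^{-N\gamma^2/2}$.

Since $N\gamma^2\ge C\log T$, these exceptions total less than $0.1$ over all rounds. So with probability more than $1/2$, we have $\|w^*\|\le1$ and all $T$ examples are legal.

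The actual adversary follows this process and ends the game just before any illegal example. Fixing its own randomness by averaging gives a fixed target with the claimed property. ∎

### 6.5 Proof of Corollary 3.4.2

It suffices to minimize (2). Suppose that $(2^K-1)G<L$. We show by induction that $\ell_{j+1}\le(2^j-1)G$, starting from $\ell_1=0$. By (2) and the inductive hypothesis,

$$\min\{L,\ell_{j+1}\}\le jG+\sum_{i\le j}(2^{i-1}-1)G=(2^j-1)G<L.$$

At $j=K$ this contradicts $\ell_{K+1}=\infty$. Hence $G\ge L/(2^K-1)$.

The stated source has $\ell_i=(2^{i-1}-1)L/(2^K-1)$. This makes every term in (2) equal to $L/(2^K-1)$. ∎

### 6.6 Proof of Theorem 3.5

*Upper bound.* Choose $\gamma$ so that $(1+1/K)L+8=B_W$. If this gives $\gamma>1/2$, the learner $w_t=0$ suffices. Otherwise run projected subgradient descent with step size $\gamma$, rounding as in Section 6.3. For any fixed $u$ in the unit ball, (4) gives

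$$\mathbb E\|w_{t+1}-u\|^2\le\mathbb E\|w_t-u\|^2-2\gamma\,\mathbb E[f_t(w_t)-f_t(u)]+2\gamma^2.$$

Summing gives expected average regret at most $\gamma+1/(2\gamma T)$ against $u$.

If $u$ is chosen in hindsight, the same computation has one extra term, at most $\mathbb E\|\sum_t\zeta_t\|/(\gamma T)$. Here $\zeta_t$ is the rounding error minus its conditional mean. These are martingale differences with $\mathbb E\|\zeta_t\|^2\le\gamma^2/4$, so the extra term is at most $1/(2\sqrt T)$. Since $T\ge\gamma^{-2}$, the total is at most $2\gamma$.

*Lower bound.* Draw $a$ uniformly from the ball of radius $1/2$, and $h$ uniformly from the sphere of radius $1/2$. The comparator is $u=a+h$, and all labels are $+1$.

In round $t$, let $e$ be a unit vector in the direction of $a-w_t$. Partition the unit ball into cells by grouping the points $z$ for which the example $\frac34e+\frac14z$ leads to the same $K$-tuple of next states. Choose a cell $D_t$ with probability equal to its relative volume $\mu(D_t)$. Present $x_t=\frac34e+\frac14z$, where $z\in D_t$ maximizes $\langle h,z\rangle$ up to an arbitrarily small error.

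The states and cells are independent of $h$, so $\mathbb E\langle h,e\rangle=0$. Also $f_t(w_t)-f_t(u)\ge\langle u-w_t,x_t\rangle$. Up to that small error, Urysohn's inequality gives

$$\mathbb E[f_t(w_t)-f_t(u)]\ge\tfrac12\mathbb E\|a-w_t\|+\tfrac18\mathbb E\,\mu(D_t)^{1/N}. \tag{11}$$

Let $\beta=I(a;S_{t+1})/N$, and let $\mathsf H$ denote Shannon entropy. Then

$$\mathsf H(D_t\mid a,S_t)\le K\,\mathsf H(S_{t+1}\mid a,S_t,\omega_t)\le K\,\mathsf H(S_{t+1}\mid a)\le KN(B_W-\beta).$$

By Jensen's inequality, $\mathbb E\,\mu(D_t)^{1/N}\ge2^{-K(B_W-\beta)}$.

A random vector with expected norm $\rho$ has differential entropy at most $\log(V_N(3\rho)^N)$, as comparison with the density proportional to $\exp(-N\|x\|/\rho)$ shows. Applying this to $a-w_{t+1}$ gives $\mathbb E\|a-w_{t+1}\|\ge2^{-\beta}/6$.

One of $2^{-\beta}$ and $2^{-K(B_W-\beta)}$ is at least $2^{-B_WK/(K+1)}$. Pair the second term of (11) in round $t$ with the first term in round $t+1$. The expected average regret is then at least $\frac1{25}2^{-B_WK/(K+1)}$. ∎
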